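# MAXIMAL SOLVENTS AND THE NUMBER OF NONNEGATIVE SOLVENTS OF A MATRIX EQUATION WITH SPECIAL COEFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\times n$ matrix polynomial equations in which the linear coefficient is the negative of a nonsingular $M$-matrix and the other coefficients are nonnegative. Two matrices formed from the coefficients are assumed to have positive diagonals, but neither irreducibility nor stochasticity is required. For these equations we give a necessary and sufficient condition for an elementwise maximal nonnegative solvent to exist. We also show that, whatever the degree, there are at most $\lambda^n$ isolated nonnegative solvents, where $\lambda=2.1478\ldots$ is the real root of $\lambda^3=(\lambda+1)^2$. Some quadratic equations have more than $0.86\lambda^n$, so the growth rate is sharp. The proof rests on a new bound for the number of induced matchings in a bipartite graph.

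*Mathematics Subject Classification.* 15A24, 15B48, 05C35, 65H10.

*Key words and phrases.* quadratic matrix equation, matrix polynomial, elementwise maximal solvent, $M$-matrix, induced matching.

## 1. Introduction

The subject of this paper is the equation

$$P(X)=A_mX^m+\cdots+A_1X+A_0=0,\qquad m\ge2, \tag{1.1}$$

in real $n\times n$ matrices. Its solutions are called *solvents*. For $m=2$ it is the equation $AX^2+BX+C=0$ of quasi-birth-and-death (QBD) processes.

**Assumption 1.1.**

I) $A_k\ge0$ for $k\ne1$, and $-A_1$ is a nonsingular $M$-matrix.

II) With $C_k=(-A_1)^{-1}A_k$ for $k\neq1$, the matrices $C_0$ and $C_2+\cdots+C_m$ have positive diagonals.

III) A nonnegative solvent exists.

This assumption is in force throughout, except in Example 5.2. Under I), condition II) holds whenever $A_0$ and $A_2+\cdots+A_m$ have positive diagonals. It also holds when $A_0$, $A_1$ and $A_2$ are irreducible, as in [10, Assumption 3.4], since $C_0$ and $C_2$ are then positive.

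**Definition 1.2.** [10, Definition 1.3] A nonnegative solvent $\hat X$ is the *elementwise maximal nonnegative solvent* if $X\le\hat X$ for all nonnegative solvents $X$. The elementwise maximal positive solvent and the two minimal solvents are defined in the same way.

Seo, Seo and Kim [10] define both extremes and compute the minimal one by Newton's method. They do not discuss whether the maximal one exists. We ask when it does, and how many solvents can lie above the minimal one. A nonnegative solvent is called *isolated* if it is an isolated point of the set of nonnegative solvents.

A generic equation of degree $m$ has $\binom{mn}{n}$ complex solvents [3]. The closest earlier work on nonnegative ones is that of Gail, Hantler and Taylor [4]. For the equations of Markov chains, periodic ones included, they classify the power-bounded solvents and identify the nonnegative ones among them. A stochastic solvent expressed through the minimal one appears in [7]. For Riccati equations, a second positive solution is obtained by a rank-one update in [1, 6], and Theorem 2.4 uses that idea.

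Here the solvents need not be power-bounded, and the equation need not be a rescaling of one coming from a Markov chain. The second point changes the answer. Under Assumption 1.1, a QBD equation has at most $2^n$ isolated nonnegative solvents. However, the largest number $\nu_n$ over all equations satisfying that assumption, of all degrees, obeys

$$0.86\,\lambda^n<\nu_n\le\lambda^n,\qquad \lambda=2.1478\ldots, \tag{1.2}$$

and $\nu_1,\nu_2,\nu_3=2,4,9$. For $n=1$ the upper bound is Descartes' rule of signs. Our main results are (1.2), proved in Theorem 4.3, and the criterion for a maximal solvent in Theorem 3.7.

## 2. Positivity of Solvents

Equation (1.1) is equivalent to

$$X=F(X):=\sum_{k\ne1}C_kX^k. \tag{2.1}$$

The iterates $F^r(0)$ increase and lie below every $Y\ge0$ with $F(Y)\le Y$. Their limit $S$ is the minimal nonnegative solvent. Put

$$L_{X,Y}(Z)=\sum_{k\ge2}C_k\sum_{h=0}^{k-1}X^{k-1-h}ZY^h,\qquad T_X(z)=\sum_{k\ge2}C_k\sum_{h=0}^{k-1}z^hX^{k-1-h}.$$

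Then

$$F(Y)-F(X)=L_{X,Y}(Y-X),\qquad L_{X,Y}(uw^T)=T_X(z)uw^T\ \text{ if } w^TY=zw^T. \tag{2.2}$$

In particular,

$$w^TS=sw^T,\quad T_S(t)u=u,\quad w^Tu=t-s\quad\Longrightarrow\quad S+uw^T\text{ is a solvent}. \tag{2.3}$$

We write $N_{UV}$ for the submatrix of $N$ with rows in $U$ and columns in $V$, and $N_U=N_{UU}$. Besides the Perron–Frobenius theorem, we need its form for reducible matrices.

**Theorem 2.1.** [9, Section 3] *Let $N\ge0$. Suppose that a strong component $i$ of the digraph of $N$ satisfies $\rho(N_i)>\rho(N_l)$ for every other component $l$ from which $i$ can be reached. Then $N$ has a nonnegative eigenvector for $\rho(N_i)$ whose support is the set of indices from which $i$ can be reached. Every nonnegative eigenvector of $N$ is a nonnegative combination of such vectors with the same eigenvalue, one for each such component.*

The strong components of the digraph of $\sum_{k\neq1} C_k$ are called *classes*. We write $j\preceq i$ if class $i$ can be reached from class $j$, and $[j,i]$ for the union of the classes $l$ with $j\preceq l\preceq i$. A union $U$ of classes is *convex* if it contains $[j,i]$ whenever it contains $j$ and $i$. For convex $U$, the *equation on $U$* is (2.1) with the coefficients $(C_k)_U$. Its minimal nonnegative solvent is $S_U$, and the results of this section apply to it.

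**Lemma 2.2.** *The digraph of a nonnegative solvent $X$ is reflexive and transitive, and contains that of every $C_k$. The digraph of $S$ is the smallest one with these properties.*

*Proof.* We have $X\ge C_0$ and $X\ge C_k\operatorname{diag}(X)^k$. Given $p$, choose $k\ge2$ with $(C_k)_{pp}>0$. Then $X_{pr}\ge(C_k)_{pp}X_{pp}^{k-2}X_{pq}X_{qr}$, which gives transitivity. The last assertion follows from $S=\lim F^r(0)$. □

Let $X$ be a positive solvent with Perron vector $v$. For $z\ge0$ the matrix $T_X(z)$ is positive and nondecreasing in $z$, and its diagonal increases strictly to infinity. From $T_X(0)X=X-C_0$ we get $T_X(0)v<v$. Hence there is a unique $\tau(X)>0$ with $\rho(T_X(\tau(X)))=1$. For every class $l$ the matrix $S_l$ is positive, and we define

$$a_l=\rho(S_l),\qquad b_l=\tau(S_l).$$

**Lemma 2.3.** *We have $a_l\le b_l$. If $F(zI)v\le zv$ for some $z>0$ and $v>0$, then $a_l\le z\le b_l$ for all classes $l$.*

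*Proof.* The hypothesis on $z$ passes to principal submatrices. We may therefore assume that there is one class, and drop the index.

Suppose that $b<a$. Take $u,w>0$ with $T_S(b)u=u$, $w^TS=aw^T$ and $w^Tu=1$. For small $\epsilon>0$, the matrix $Y=S-\epsilon uw^T$ is nonnegative and $F(Y)=S-\epsilon T_S(a-\epsilon)uw^T\le Y$. Thus $S\le Y$, which is false.

By induction $F^r(0)v\le zv$, so $a\le z$. If $z>b$, let $u$ be the Perron vector of $T_S(z)$ and put $y=(zI-S)^{-1}u>0$. By (2.2), $(zI-F(zI))y=(I-T_S(z))u<0$. Then $\rho(F(zI))>z$, contrary to $F(zI)v\le zv$. □

**Theorem 2.4.** *Put $a=\max_la_l$ and $b=\min_lb_l$. The positive solvents different from $S$ are exactly the matrices*

$$X=S+uw^T,\qquad u,w>0,\quad w^TS=aw^T,\quad T_S(b)u=u,\quad w^Tu=b-a. \tag{2.4}$$

*They satisfy $\rho(X)=b$ and $\tau(X)=a$. They exist if and only if $a<b$, the classes with $a_l=a$ are exactly the minimal ones, and the classes with $b_l=b$ are exactly the maximal ones.*

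*In that case there is just one such solvent if the minimal class and the maximal class are both unique. Otherwise each lies on a nonconstant curve of such solvents.*

*Proof.* Let $X\ne S$ be a positive solvent. Put $x=\rho(X)$, and take right and left Perron vectors $v,w$ with $w^Tv=1$. Since $F(xI)v=xv$, Lemma 2.3 gives $x\le b$. The difference $D=X-S$ satisfies $D=L_{S,X}(D)$, so $u=Dv\neq0$ satisfies $T_S(x)u=u$. The matrix $T_S(z)$ is block triangular with respect to the classes, so $\rho(T_S(z))<1$ for $0\le z<b$. Therefore $x=b$.

Every other eigenvalue $\xi$ of $X$ has $|\xi|<b$, and so $\rho(T_S(\xi))\le\rho(T_S(|\xi|))<1$. Let $y$ belong to a Jordan chain for $\xi$, and suppose that $D$ annihilates the earlier vectors of the chain. Then $Dy=T_S(\xi)Dy$, whence $Dy=0$. It follows that $D=uw^T$.

Now $w^TS=(b-w^Tu)w^T$ and $w>0$, so $b-w^Tu=\rho(S)=a$. The identity $D=L_{X,S}(D)$ gives $T_X(a)u=u$. As $T_X(a)>0$, we obtain $u>0$ and $\tau(X)=a$.

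Conversely, (2.4) defines a solvent by (2.3). The remaining assertions follow from Theorem 2.1 applied to $S^T$ and to $T_S(b)$. □

**Corollary 2.5.** *The number of positive solvents is $0$, $1$, $2$ or infinite, and an elementwise maximal positive solvent exists exactly when it is $1$ or $2$. If there is only one class, then $S$ is the only nonnegative solvent when the Fréchet derivative $P'_S$ is singular, and there is exactly one more when it is nonsingular.*

*Proof.* Distinct positive matrices with equal spectral radii are incomparable, so the first assertion follows from Theorem 2.4. With one class, every nonnegative solvent is positive by Lemma 2.2. Moreover $P'_S(Z)=A_1(Z-L_{S,S}(Z))$, and (2.2) gives $\rho(L_{S,S})=\rho(T_S(a))\le1$, with equality exactly when $a=b$. □

Thus the singular case studied in [10, Section 4] is the case in which the minimal and maximal solvents coincide.

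## 3. Existence of the Maximal Solvent

Let $X$ be a nonnegative solvent. The strong components of its digraph are called its *blocks*. By Lemma 2.2 they are convex unions of classes, each $X_{UV}$ is positive or zero, and $X_U$ is a positive solvent of the equation on $U$.

A block $U$ is *passive* if $X_U=S_U$, in which case it is a single class. Otherwise it is *active*. Put $\rho_U=\rho(X_U)$ and $\tau_U=\tau(X_U)$. By Theorem 2.4,

$$\begin{aligned}&\rho_U=a_l\le b_l=\tau_U&&\text{if }U=l\text{ is passive},\\ &\tau_U=\max_{l\subseteq U}a_l<\min_{l\subseteq U}b_l=\rho_U&&\text{if }U\text{ is active}.\end{aligned} \tag{3.1}$$

In both cases $a_l\le\rho_U$ and $\tau_U\le b_l$ for $l\subseteq U$. For $U\ne V$, write $U\to V$ if some class of $U$ precedes some class of $V$.

Order the blocks so that $X$, and hence every $C_k$, is block upper triangular. Above the diagonal, (2.1) reads

$$X_{UV}=L_{UV}(X_{UV})+E_{UV},\qquad L_{UV}(Z)=\sum_{k\ge2}(C_k)_U\sum_{h=0}^{k-1}X_U^{k-1-h}ZX_V^h. \tag{3.2}$$

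Here $E_{UV}$ is a polynomial with nonnegative coefficients in the blocks of $X$ that are nearer to the diagonal.

**Lemma 3.1.** *If $\rho_V<\tau_U$, then $\rho(L_{UV})<1$. If $U\ne V$ and $X_{UV}\ne0$, then $\rho_V\le\tau_U$. This inequality is strict if $U\to V$, or if $X_{UW}\ne0$ and $X_{WV}\ne0$ for a third block $W$.*

*Proof.* Let $\theta$ be the Perron root of $T_{X_U}(\rho_V)$, with right and left Perron vectors $u,y$. Let $v,w$ be the right and left Perron vectors of $X_V$. The positive matrix $uw^T$ is an eigenvector of $L_{UV}$, so $\rho(L_{UV})=\theta$. The sign of $1-\theta$ is that of $\tau_U-\rho_V$, and (3.2) gives

$$(1-\theta)\,y^TX_{UV}v=y^TE_{UV}v\ge0.$$

It remains to show that $E_{UV}\ne0$ in the last two cases. A third block $W$ contributes $\sum_{k\ge2}(C_k)_UX_U^{k-2}X_{UW}X_{WV}\ne0$. If $U\to V$ and there is no such $W$, then some $(C_k)_{UV}$ is nonzero and contributes $(C_k)_{UV}X_V^k$. □

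**Definition 3.2.** A pair of distinct blocks $(U,V)$ is *resonant* if $X_{UV}\ne0$ and $\rho_V=\tau_U$. The solvent $X$ is *rigid* if it has no resonant pair and every active block has a unique minimal class and a unique maximal class.

**Lemma 3.3.** *1) If $X\le X'$ are nonnegative solvents, then every active block $U$ of $X$ is an active block of $X'$, and $X_U=X'_U$.*

*2) A nonnegative solvent that is not rigid is not isolated. If there is such a solvent, there is no elementwise maximal nonnegative solvent.*

*Proof.* 1) The set $U$ lies in a block $V$ of $X'$, which must be active. By (3.1), $\rho(X'_V)\le\rho(X_U)$. But $X'_V$ is positive and dominates $X_U$ bordered by zeros. Hence $V=U$ and $X'_U=X_U$.

2) Suppose that $(U,V)$ is resonant. Replace $X_{UV}$ by $tX_{UV}$ with $t>0$. Keep the diagonal blocks, the zero blocks and the other resonant blocks. Recompute the remaining blocks from (3.2), moving away from the diagonal. The support does not grow, so $E$ remains zero at the zero blocks and at the resonant blocks. This gives an unbounded curve of nonnegative solvents through $X$.

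If there is no resonant pair, Theorem 2.4 allows us to vary some active diagonal block $X_U$ continuously, with $\rho_U$ and $\tau_U$ fixed. Recomputing as before gives a curve of nonnegative solvents through $X$. By 1), no solvent dominates this curve. □

**Definition 3.4.** Let

$$\mathcal J=\{j: a_l<a_j\text{ for all }l\succ j\},\qquad \mathcal I=\{i: b_l>b_i\text{ for all }l\prec i\}.$$

The bipartite graph $\Gamma$ has disjoint copies of $\mathcal J$ and $\mathcal I$ as its sides. The pair $(j,i)$ is an edge if $j\preceq i$ and $a_j\le b_i$. The edge is *strict* if $a_j<b_i$.

A matching is *induced* if no other edge of the graph joins two of its vertices. The empty matching is included.

**Theorem 3.5.** *There is a bijection $M\mapsto X_M$ from the induced matchings of $\Gamma$ consisting of strict edges onto the rigid solvents. The active blocks of $X_M$ are the sets $[j,i]$ with $(j,i)\in M$. Moreover, $X_M\le X_{M'}$ if and only if $M\subseteq M'$.*

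*Proof.* Let $U$ be an active block of any nonnegative solvent, and let $j$ be a minimal class of $U$. Then $a_j=\tau_U$. If $l\succ j$ lies in $U$, then $a_l<a_j$ by Theorem 2.4. If it lies in another block $V$, then $a_l\le\rho_V<\tau_U$ by Lemma 3.1. Maximal classes are treated symmetrically. Hence

$$j\in\mathcal J,\qquad i\in\mathcal I,\qquad a_j=\tau_U<\rho_U=b_i \tag{3.3}$$

for every minimal class $j$ and every maximal class $i$ of $U$.

For a rigid solvent, each active block is therefore $[j,i]$ for a strict edge $(j,i)$. If $[j',i']$ is another active block and $j\preceq i'$, then $b_{i'}<a_j$ by Lemma 3.1. So these edges form an induced matching.

Conversely, let $M$ be an induced matching of strict edges. If two of its intervals $[j,i]$ and $[j',i']$ met, we would have $j\preceq i'$ and $j'\preceq i$. This would give $b_{i'}<a_j<b_i<a_{j'}<b_{i'}$, so the intervals are disjoint. Take them as active blocks, each with the unique solvent given by Theorem 2.4. Take the remaining classes as passive blocks.

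We claim that $U\to V$ implies $\rho_V<\tau_U$. For two passive blocks this is Lemma 3.1 applied to $S$. For one active and one passive block it follows from the definitions of $\mathcal J$ and $\mathcal I$. For two active blocks it holds because $M$ is induced.

The same inequality holds whenever a walk $U\to\cdots\to V$ exists. Indeed, an inner passive block can be omitted from the walk, its two neighbours being distinct by convexity. An inner active block $W$ has $\tau_W<\rho_W$, so the inequalities can be chained. A closed walk would contain an active block $U$ and give $\rho_U<\tau_U$. Hence there is none.

Order the blocks compatibly with $\to$. Define $X_{UV}=(I-L_{UV})^{-1}E_{UV}$ recursively if there is a walk from $U$ to $V$. Otherwise $E_{UV}=0$, and we put $X_{UV}=0$. The result is a rigid solvent with the prescribed blocks.

Finally, let $X$ be rigid, and let $Y$ be a nonnegative solvent with $Y_U\ge X_U$ for all blocks $U$ of $X$. Induction on the distance from the diagonal gives $Y_{UV}\ge L_{UV}(Y_{UV})+E_{UV}$, with $L$ and $E$ formed from $X$. Where $X_{UV}\ne0$ we have $\rho(L_{UV})<1$, so $Y_{UV}\ge X_{UV}$. Thus $Y\ge X$. This proves that $X_M$ is unique and that $M\subseteq M'$ implies $X_M\le X_{M'}$. The converse is Lemma 3.3 1). □

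**Theorem 3.6.** *The set of nonnegative solvents is finite if and only if the following conditions hold.*

*(F1) If $j\in\mathcal J$, $i\in\mathcal I$ and $a_j=b_i$, then $j\preceq i$.*

*(F2) If $(j,i)$ is a strict edge, then no other $j'\in\mathcal J$ has $a_{j'}=a_j$, and no other $i'\in\mathcal I$ has $b_{i'}=b_i$.*

*In that case the nonnegative solvents are exactly the matrices $X_M$.*

*Proof.* For $j\in\mathcal J$ and $i\in\mathcal I$, Theorem 2.1 gives nonnegative vectors with $w_j^TS=a_jw_j^T$ and $T_S(b_i)u_i=u_i$. Their supports consist of the classes $l\succeq j$ and $l\preceq i$, respectively.

If (F1) fails, then $w_j^Tu_i=0$, and $S+tu_iw_j^T$ is a solvent for all $t\ge0$ by (2.3). If (F2) fails through $j'$, apply (2.3) to $w=w_j+tw_{j'}$ and a suitable positive multiple of $u_i$. This gives infinitely many nonnegative solvents. The case of $i'$ is symmetric.

Now assume (F1) and (F2), and let $X$ be a nonnegative solvent. By (3.3) and (F2), every active block has unique minimal and maximal classes. Suppose that $(U,V)$ is resonant.

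If $U=i$ is passive, then $i\in\mathcal I$. To see this, let $l\prec i$ lie in the block $W$. Then $U$ is a third block between $W$ and $V$, so $b_i=\rho_V<\tau_W\le b_l$. Similarly, if $V=j$ is passive, then $j\in\mathcal J$. There are three cases.

- If both blocks are passive, then $a_j=b_i$, and $j\not\preceq i$ because $X_{VU}=0$. This contradicts (F1).
- If both are active, let $j$ be minimal in $U$ and $i$ maximal in $V$. Then $a_j=b_i$, and $j\not\preceq i$ by Lemma 3.1. This contradicts (F1).
- If exactly one is active, then $\rho_V=\tau_U$ contradicts (F2).

Hence $X$ is rigid, and Theorem 3.5 applies. □

**Theorem 3.7.** *Under Assumption 1.1, an elementwise maximal nonnegative solvent exists if and only if (F1) and (F2) hold and the strict edges of $\Gamma$ form an induced matching. The nonnegative solvents then form a Boolean lattice with $2^r$ elements, where $r\le n$ is the number of strict edges.*

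*Proof.* If a maximal solvent exists, all nonnegative solvents are rigid by Lemma 3.3. They are then finite in number, so (F1) and (F2) hold. Under these two conditions, the ordered set of nonnegative solvents is that of Theorem 3.5. Each strict edge is by itself an induced matching. Thus a greatest element exists exactly when all strict edges together form one. □

## 4. The Number of Nonnegative Solvents

Let $\operatorname{im}(G)$ be the number of induced matchings of a graph $G$. For the path with $r$ vertices this number is $c_r$, where

$$c_0=c_1=1,\qquad c_2=2,\qquad c_r=c_{r-1}+c_{r-3}.$$

It grows like $\psi^r$, where $\psi=1.465571\ldots$ is the real root of $\psi^3=\psi^2+1$. We have $\lambda=\psi^2$.

Kang, Kim, Kim and Law [8, Theorem 3.3] proved that the path maximizes $\operatorname{im}$ among trees of a given order. General bipartite graphs have a larger growth rate, since disjoint $4$-cycles give $5^{1/4}>\psi$ per vertex. We show that a unique perfect matching restores the rate of the path.

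A matching $R$ is *uniquely restricted* if it has no alternating cycle [5]. A vertex not covered by $R$ is *exposed*. Put

$$\mu=\frac{\sqrt5}{\psi}=1.525731\ldots,\qquad \sigma=\frac{\mu}{\psi}=1.041048\ldots,$$
$$\alpha=\frac{\mu}{\lambda}=0.710336\ldots,\qquad \beta=\frac1\mu=0.655423\ldots.$$

**Theorem 4.1.** *Let $G$ be a bipartite graph, and let $R$ be a uniquely restricted matching with $e$ exposed vertices. Then*

$$\operatorname{im}(G)\le\Phi(G):=\lambda^{|R|}\mu^e=\psi^{|V(G)|}\sigma^e.$$

*In particular, a bipartite graph on $2n$ vertices with a unique perfect matching has at most $\lambda^n$ induced matchings.*

The proof is a weighted induction in the manner of [2]. An induced subgraph $H$ inherits the edges of $R$ that it contains, and we put $\phi(H)=\operatorname{im}(H)/\Phi(H)$. This ratio is multiplicative over components.

Deleting an exposed vertex multiplies $\Phi$ by $\beta$. Deleting a covered vertex multiplies it by $\alpha$ and exposes the partner. Hence deleting the closed neighbourhood $N[y]$ of a vertex of degree $d$ multiplies $\Phi$ by at most $\alpha^d\beta$. Note that $\beta<0.938\alpha$. All numerical upper bounds below are rounded upwards.

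Let $v$ be an exposed vertex of degree $d$. For each neighbour $u$, put $G_u=G-N[u]-N[v]$. Sorting the induced matchings by the edge used at $v$, if any, gives

$$\mu\,\phi(G)=\phi(G-v)+\sum_{u\in N(v)}t_u,\qquad t_u:=\frac{\operatorname{im}(G_u)}{\Phi(G-v)}\le\alpha^{d+\deg u-2}\beta\,\phi(G_u). \tag{4.1}$$

**Lemma 4.2.** *Suppose that $\phi\le1$ for all proper induced subgraphs of $H$. Let $x$ have degree at most $1$ in $H$, and let $\ell\le\infty$ be its distance from the vertices of degree at least $3$. Then $\phi(H)$ has the following upper bounds.*

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell\ge4$ |
|---|---|---|---|---|
| any $x$ | 0.946 | 0.951 | 0.988 | 0.976 |
| $x$ exposed | 0.873 | 0.938 | 0.938 | 0.938 |

*Proof.* A sequence with $s_r=s_{r-1}+s_{r-3}$ also satisfies $s_r=s_{r-2}+2s_{r-4}+s_{r-6}$. Thus $s_r/\psi^r$ is a weighted average of the three preceding values of the same parity.

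If $\ell=\infty$, the component of $x$ is a path. For $r=1,\dots,6$, the ratios $c_r/\psi^r$ are at most $0.683$, $0.932$, $0.954$, $0.868$, $0.888$, $0.909$. A path of odd order has an exposed vertex, so averaging gives $\phi(H)\le0.932$.

Otherwise let $x=x_\ell,\dots,x_1,y$ be the path to the nearest vertex $y$ of degree at least $3$. Put $H_r=H-\{x_{r+1},\dots,x_\ell\}$ for $0\le r\le\ell$, and put $H_{-1}=H_0-y$ and $H_{-2}=H_0-N[y]$. Then

$$\operatorname{im}(H_r)=\operatorname{im}(H_{r-1})+\operatorname{im}(H_{r-3})\qquad(1\le r\le\ell).$$

Let $p_r$ and $q_r$ obey the same recurrence, starting from

$$(p_{-2},p_{-1},p_0)=(\alpha^2\beta,\alpha,1),\qquad (q_{-2},q_{-1},q_0)=(\alpha^2\beta,\beta,1).$$

Let $f$ be the number of exposed vertices among $x_1,\dots,x_\ell$. If $x_1y\notin R$, then $\phi(H)\le p_\ell\psi^{-\ell}\sigma^{-f}$ and $f\equiv\ell\pmod 2$. If $x_1y\in R$, then $y$ is exposed in $H_0$, so $\phi(H)\le q_\ell\psi^{-\ell}\sigma^{1-f}$ and $f\equiv\ell-1\pmod2$. With the least $f$ of the right parity, these bounds are as follows.

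| $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $x_1y\notin R$ | .873 | .951 | .928 | .948 | .912 | .955 | | | |
| $x_1y\in R$ | .946 | .925 | .988 | .936 | .971 | .938 | .976 | .936 | .975 |

Averaging covers all larger $\ell$. If $x$ is exposed, then $f\ge1$, so the entries computed with $f=0$ can be divided by $\sigma^2>1.083$. If in addition $\ell=1$, only the first row occurs. □

*Proof of Theorem 4.1.* Let $(G,R)$ be a counterexample with the fewest vertices. Then $G$ is connected, and all degrees are at least $2$ by Lemma 4.2.

**Step 1. $G$ is not a cycle.** A cycle of even length $r$ has at least two exposed vertices and has $c_{r-1}+2c_{r-4}$ induced matchings. For $r=4$ this number is $5=\psi^4\sigma^2$. For $r\ge6$ it is at most $0.954(\psi^{-1}+2\psi^{-4})\psi^r<\sigma^2\psi^r$.

**Step 2. No $4$-cycle has degrees $2,2,2,3$.** Suppose that $Z$ is such a cycle. Let $py$ be the edge leaving it, with $p\in Z$, and put $H=G-Z$. Then

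$$\operatorname{im}(G)=3\operatorname{im}(H)+2\operatorname{im}(H-y)+\operatorname{im}(H-N[y]).$$

Write $\Sigma=\operatorname{im}(G)/\Phi(H)$. If $py\notin R$, then $Z$ has at least two exposed vertices. So $\Phi(G)\ge5\Phi(H)$, whereas $\Sigma\le3+2\alpha+\alpha\beta<5$.

If $py\in R$, then $Z$ has an exposed vertex and $y$ is exposed in $H$. So $\Phi(G)\ge\psi^4\Phi(H)>4.613\,\Phi(H)$. Let $d$ be the degree of $y$ in $H$.

- If $d=1$, then $\Sigma\le3(0.938)+2\beta+\alpha\beta<4.60$.
- If $d\ge3$, then $\Sigma\le3+2\beta+\alpha^3\beta<4.55$.
- If $d=2$ and both neighbours have degree at least $3$, then (4.1) gives $\phi(H)\le\beta(1+2\alpha^3\beta)<0.964$. Hence $\Sigma<4.54$.

In the remaining case $d=2$, and $y$ has a neighbour $y_1$ of degree $2$ whose other neighbour is $y_2$. We apply Lemma 4.2 to $y_1$ in $H-y$.

- If $\deg y_2\ge3$, then $\Sigma\le3+2\beta(0.946)+\alpha^2\beta<4.58$.
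- If $\deg y_2=2$, then either $y_1$ is exposed, or $y_2$ is an exposed vertex of degree at most $1$ in $H-N[y]$. In both cases $\Sigma\le3+2\beta(0.988)+0.938\alpha^2\beta<4.61$.

Every case contradicts $\phi(G)>1$.

**Step 3. Moving an exposed vertex.** Call the two sides of $G$ left and right. Some left vertex is exposed. Otherwise we could pass repeatedly from a left vertex to its partner and on to another neighbour of that partner, and so find an alternating cycle.

Call a right vertex *thin* if it has degree $2$. Regard each thin vertex as an edge between its neighbours. This defines a loopless multigraph on the left vertices. Let $K$ be a component containing an exposed vertex.

Choose any spanning tree of $K$ and any root $v$. Remove from $R$ the edges meeting $V(K)$, of which there are at most $|V(K)|-1$. Then match every vertex of $K$ other than $v$ to the thin vertex joining it to its parent. An alternating cycle meeting $V(K)$ would have to follow the parents up to the exposed vertex $v$. So the new matching is uniquely restricted. It is no smaller than $R$, and therefore still gives a counterexample.

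We may thus assume that $R$ has this form, for a tree and a root of our choice. Thin vertices of $K$ outside the tree are then exposed. It suffices to show that the right side of (4.1) is at most $1.525<\mu$. Put $d=\deg v$.

**Step 4. $K$ has a vertex with at most one thin neighbour.** Take this vertex as $v$. If it has no thin neighbour, the right side of (4.1) is at most $1+d\alpha^{d+1}\beta\le1.501$.

Otherwise let $u$ be its thin neighbour and $v'$ the other neighbour of $u$, so that $uv'\in R$. Put $\theta=\alpha^d\beta$ and $\eta=\alpha^{d+1}\beta$. Then $t_u\le\theta\phi(G_u)$, and $t_p\le\eta\phi(G_p)$ for the other neighbours $p$ of $v$. For $d\ge4$ we have $1+\theta+(d-1)\eta\le1.523$. For $d=2$ and $d=3$ we have, respectively,

$$(\theta,\eta)\le(0.3308,\,0.2350),\qquad(\theta,\eta)\le(0.2350,\,0.1669).$$

Apply Lemma 4.2 to $u$ in $G-v$. If $\ell\le2$, we get $0.951+\theta+(d-1)\eta\le1.520$.

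Suppose that $\ell\ge3$. Since $u$ is the only leaf of $G-v$, that graph contains a path $u,v',u',y$ whose inner vertices have degree $2$ in $G-v$. For every neighbour $p\ne u$ of $v$ we have $t_p\le0.938\eta$. Indeed, either $v'$ is an exposed vertex of degree at most $1$ in $G_p$, or it is deleted with its partner $u$, which replaces one more factor $\alpha$ by $\beta$.

If $u'$ is adjacent to $v$, then $d=3$ by Step 2. For the third neighbour $p$ of $v$, the vertex $v'$ is isolated in $G_p$, so $\phi(G_p)\le\beta$. The total is at most $0.988+\theta+(0.938+\beta)\eta\le1.490$.

If $u'$ is not adjacent to $v$, then it is a leaf of $G_u$ with neighbour $y$. One of the following cases occurs.

- If $\deg y=2$, then $\ell\ge4$. The total is at most $0.976+0.988\theta+0.938(d-1)\eta\le1.524$.
- If $\deg y\ge3$ and $y$ has no common neighbour with $v$, then $\phi(G_u)\le0.946$. The total is at most $0.988+0.946\theta+0.938(d-1)\eta\le1.524$.
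- If $y$ and $v$ have a common neighbour $p$, then $v'u'$ is a component of $G_p$ with both ends exposed. So $\phi(G_p)\le2\beta^2\le0.860$, and the total is at most $0.988+0.988\theta+(0.860+0.938(d-2))\eta\le1.521$.

**Step 5. Every vertex of $K$ has at least two thin neighbours.** There are adjacent vertices $v,y$ of $K$ such that $K-v$ is connected and $\deg_Gy\ge3$. If $K$ has no cut vertex, take any $y$ in $K$ with $\deg_Gy\ge3$, which exists by Step 1, and any neighbour $v$. Otherwise take an end block of the multigraph $K$, its cut vertex $y$, and a neighbour $v$ of $y$ in it. This end block is not a single edge, so $\deg_Gy\ge3$.

Let $u_0$ be a thin vertex joining $v$ and $y$. Attach $v$ to a spanning tree of $K-v$ by an edge other than $u_0$, and take $v$ as the root. Then $u_0$ is an exposed leaf of $G-v$ with $\ell=1$, so $\phi(G-v)\le0.873$.

The neighbours of $v$ are one covered thin vertex, $h\ge1$ exposed thin vertices, and $g\ge0$ vertices of degree at least $3$. Adding their contributions in this order gives

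$$\sum_ut_u\le\alpha^{g+1}\beta^h(\beta+h\alpha+g\alpha\beta).$$

Increasing $g$ by one multiplies this expression by at most $\alpha\bigl(1+\frac{\alpha\beta}{\alpha+\beta}\bigr)<0.96$. Increasing $h$ by one multiplies it by at most $\beta\bigl(1+\frac{\alpha}{\alpha+\beta}\bigr)<0.997$. Its maximum is therefore $\alpha\beta(\alpha+\beta)\le0.636$. The total in (4.1) is at most $1.509$, which is the final contradiction. □

**Theorem 4.3.** *Under Assumption 1.1, an equation (1.1) of any degree with $r\le n$ classes has at most $\lambda^r$ isolated nonnegative solvents. For every $n$, some quadratic equation satisfying Assumption 1.1 has exactly $c_{2n}>0.86\lambda^n$ nonnegative solvents.*

*Proof.* By Lemma 3.3 and Theorem 3.5, there are at most $\operatorname{im}(\Gamma)$ isolated nonnegative solvents. Let $G$ have a copy of the set of all classes as each side. Give it the edges of $\Gamma$ and all the edges $(l,l)$. Since $a_l\le b_l$, the edge $(l,l)$ already belongs to $\Gamma$ when $l\in\mathcal J\cap\mathcal I$. So $\Gamma$ is an induced subgraph of $G$.

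Every edge $(j,i)$ has $j\preceq i$, so the perfect matching $\{(l,l)\}$ has no alternating cycle. Theorem 4.1 gives $\operatorname{im}(\Gamma)\le\operatorname{im}(G)\le\lambda^r$.

Example 5.1 has $c_{2n}$ nonnegative solvents. The ratio $c_{2n}/\lambda^n$ exceeds $0.86$ for $n=1,2,3$, and each later ratio is a weighted average of the preceding three. □

This proves (1.2). For $n\le3$ we have $c_{2n}=\lfloor\lambda^n\rfloor$, which gives the values $2,4,9$. We have not determined whether $\nu_n=c_{2n}$ for $n\ge4$.

The next result shows why the constant $\lambda$ does not appear in stochastic problems. Its hypothesis holds for QBD equations, with $z=1$ and $v=\mathbf 1_n$. It also holds if $P(Y)\le0$ for a positive matrix $Y$, as in [10, Theorem 3.1], on taking the Perron root and vector of $Y$.

**Corollary 4.4.** *Suppose that Assumption 1.1 holds and that $P(zI)v\le0$ for some $z>0$ and $v>0$. Then there are at most $2^n$ isolated nonnegative solvents.*

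*Proof.* By Lemma 2.3, $a_j\le z\le b_i$ for all $j$ and $i$. So distinct edges $(j,i)$ and $(j',i')$ of an induced matching satisfy $j\not\preceq i'$ and $j'\not\preceq i$. No end of one is then comparable with an end of the other. The matching is therefore determined by the set of classes that occur as its ends. □

## 5. Examples

**Example 5.1.** Let $a_l=2(n-l)+1$ and $b_l=a_l+3$ for $l=1,\dots,n$. Let $N$ have ones on the first superdiagonal and zeros elsewhere. Consider

$$X^2-\operatorname{diag}(a_l+b_l)\,X+\operatorname{diag}(a_lb_l)+N=0. \tag{5.1}$$

The classes are $1\prec2\prec\cdots\prec n$. Since $a_i<b_j$ for $j<i$, the recursion (3.2) gives an upper triangular nonnegative solvent with diagonal $(a_l)$. Thus Assumption 1.1 holds, and $a_l,b_l$ are the numbers of Section 2.

Both sequences decrease strictly, so every class lies in $\mathcal J$ and in $\mathcal I$. The $2n$ numbers are distinct, so (F1) and (F2) hold and all edges are strict. The edges are $(l,l)$ and $(l,l+1)$, and $\Gamma$ is a path with $2n$ vertices. By Theorem 3.6, equation (5.1) has exactly

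$$c_{2n}=2,\ 4,\ 9,\ 19,\ 41,\ 88,\ \dots$$

nonnegative solvents. By Theorem 3.7, none is elementwise maximal when $n\ge2$. If we take $b_l=a_l+1$ instead, then $\Gamma$ is a perfect matching. There are then $2^n$ nonnegative solvents, and one of them is elementwise maximal.

For $n=3$, equation (5.1) is

$$X^2-\begin{bmatrix}13&0&0\\0&9&0\\0&0&5\end{bmatrix}X+\begin{bmatrix}40&1&0\\0&18&1\\0&0&4\end{bmatrix}=0.$$

Each edge $(j,i)\in M$ replaces the eigenvalue $a_j$ of $S$ by $b_i$, as shown in Table 5.1.

| $M$ | eigenvalues of $X_M$ |
|---|---|
| $\emptyset$ | 5, 3, 1 |
| (1,1) | 8, 3, 1 |
| (1,2) | 6, 3, 1 |
| (2,2) | 5, 6, 1 |
| (2,3) | 5, 4, 1 |
| (3,3) | 5, 3, 4 |
| (1,1), (2,3) | 8, 4, 1 |
| (1,1), (3,3) | 8, 3, 4 |
| (1,2), (3,3) | 6, 3, 4 |

TABLE 5.1. The nine nonnegative solvents for $n=3$

For instance, the last solvent is

$$\begin{bmatrix}11/2&1/4&1/16\\5&7/2&7/8\\0&0&4\end{bmatrix}.$$

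**Example 5.2.** Let $\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. The equation $\Pi X^2-3X+2\Pi=0$ satisfies I) and III) of Assumption 1.1, but not II). It has one class, yet $\Pi$, $2\Pi$ and $\Pi+\frac12\mathbf 1_{2\times2}$ are all nonnegative solvents. Thus II) cannot be omitted from Corollary 2.5. We do not know whether the upper bound $\lambda^n$ remains valid without it.
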